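# A short convergence proof for penalized bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem for the penalized bilevel programming (PBP) algorithm of Moore, Bergeron and Bennett. The proof rests on one inequality, which says that the solution of a subproblem is at least as good as any other feasible point. It needs no duality theory for the direction-finding problem, no steepest descent subgradient and no polyhedral subdifferential. The theorem is proved in full for the published algorithm. Descent, stationarity of the limit points and finite arrival at an approximate KKT point are also proved when the proximity parameter shrinks after successful steps. An example shows that the original exit test can fail for that variant.

**Keywords** Model selection · Bilevel programming · Nonsmooth optimization · Proximity control

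## 1 Introduction

The accuracy of a support vector machine depends on its hyperparameters, and choosing them by cross-validation is a bilevel program. Moore et al. (2011) replace the training problems by their optimality conditions and penalize these in the validation objective. The result is a nonsmooth nonconvex function $f$ on a polyhedron, which their PBP algorithm minimizes through a sequence of convex subproblems.

Their main result is Theorem 3, restated there as Theorem 5. It says that if $f$ has bounded level sets, then the objective values decrease strictly to the value at some point. If the proximity parameters are also bounded, then the algorithm is finite and that point is stationary. The original proof is the only one known to us. It first identifies the steepest feasible descent direction through Wolfe duality and a chain of nine programs. Two lemmas and a theorem then handle the inner loop, and a last step argues for a uniform decrease in $f$.

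General results on such algorithms ask more of the approximation than PBP supplies. The closest method is the proximity control algorithm of Noll et al. (2008), which treats unconstrained problems and controls the model error uniformly over nearby centers. Drusvyatskiy et al. (2021) and Ochs et al. (2019) assume a uniform two-sided error bound. Lewis and Wright (2016) linearize a smooth map. PBP linearizes a map with kinks, and its error bound is one-sided and holds at one center at a time.

This paper argues directly from the subproblem. Comparing its solution with the center bounds the step. Comparing it with a point on any descent ray of the model ends the inner loop. Comparing it with a fixed feasible point gives stationarity in the limit. These devices are not new. The second is the Cauchy decrease argument of trust region methods (Conn et al. 2000), and the third is standard for surrogate methods (Razaviyayn et al. 2013). Our contribution is to show that they suffice for PBP, and to settle which forms of finite termination hold.

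The paper is organized as follows. Section 2 fixes notation. Section 3 states the algorithm and the results, and Sect. 4 concludes. Appendix A contains the entire convergence proof. Appendices B and C contain two side results that the proof does not use.

## 2 Notation and definitions

A prime denotes the transpose, norms are Euclidean, and $x_+=\max(0,x)$. Weights and hyperparameters are collected in $z=(w,\gamma)$. For a fixed $\beta>0$, the problem is

$$\min_{z\in X}\ f(z)=\mathcal L_{\rm out}(z)+\beta\|F(z)\|^2,\qquad X=\{z\mid Bz\le c\}. \tag{1}$$

The validation loss $\mathcal L_{\rm out}$ is convex and differentiable, hence continuously differentiable. The gradient $F=\partial_w\mathcal L_{\rm in}$ of the training objective is locally Lipschitz.

Let $\partial f$ be the Clarke subdifferential. A point $z\in X$ is *stationary* if there are $g\in\partial f(z)$ and $\lambda\ge0$ with

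$$g+B'\lambda=0,\qquad \lambda'(c-Bz)=0. \tag{2}$$

Let $B_I$ consist of the rows of $B$ active at $z$. Stationarity is then equivalent to $r(z)=0$, where

$$r(z)=\min\{\|g+B_I'\lambda\|\mid g\in\partial f(z),\ \lambda\ge0\}. \tag{3}$$

This is the necessary optimality condition in Theorem 1 of Moore et al. (2011). We call $z\in X$ a *$tol$-KKT point* if some $g\in\partial f(z)$ and $\lambda\ge0$ give $\|g+B'\lambda\|^2<tol$ and $\lambda'(c-Bz)<tol$.

We use two textbook facts.

- **(F1)** A point of $X$ minimizes a finite convex function over $X$ if and only if (2) holds for some subgradient $g$ of that function and some $\lambda\ge0$ (Rockafellar 1970, Sect. 28).
- **(F2)** If $z^i\to z$, $g^i\to g$ and $g^i\in\partial f(z^i)$, then $g\in\partial f(z)$ (Clarke 1990, Proposition 2.1.5).

## 3 The PBP algorithm

### 3.1 Approximation algorithm

At the stability center $z^i$, PBP uses the convex model

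$$\hat f_i(y)=\mathcal L_{\rm out}(y)+\beta\|F(z^i)+J_i(y-z^i)\|^2. \tag{4}$$

This is approximation (35) of Moore et al. (2011), in the form made explicit in their (45). The matrix $J_i$ is assembled from subgradients of the locally Lipschitz terms of $F$, so it stays bounded when $z^i$ does. We assume three of the four conditions in their Definition 1 and keep their labels.

**Definition 1** The model $\hat f_i$ is *locally accurate* if:

- **(D1)** $\hat f_i(z^i)=f(z^i)$;
- **(D2)** $\partial\hat f_i(z^i)\subseteq\partial f(z^i)$;
- **(D4)** $f(y)-\hat f_i(y)\le o(\|y-z^i\|)$ as $y\to z^i$ in $X$, with $i$ fixed.

Their condition (D3), which selects the subgradient of steepest feasible descent, is not needed.

**Algorithm 1** PBP with fixed $\beta$

Choose $z^0\in X$, $\tau>0$ and $\rho\in(0,1)$. For $i=0,1,\dots$:

1. If $z^i$ is stationary, stop.
2. Let $d$ minimize $\hat f_i(z^i+d)+\frac\tau2\|d\|^2$ subject to $z^i+d\in X$. Put $\delta=f(z^i)-\hat f_i(z^i+d)$.
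3. If $f(z^i)-f(z^i+d)\le\rho\delta$, double $\tau$ and return to Step 2.
4. Put $\tau^i=\tau$, $d^i=d$ and $z^{i+1}=z^i+d$. Replace $\tau$ by $\kappa\tau$.

Steps 2 and 3 form the inner loop. The subproblem is strongly convex, so it has a unique solution.

The published algorithm, Algorithm 3 of Moore et al. (2011), has $\kappa=\sqrt2$. It doubles $\tau$ after every trial, including the successful one, and then divides by $\sqrt2$. The accompanying prose suggests the variant $\kappa=1/\sqrt2$, so we treat both. The published exit test,

$$r(z^i)^2<tol\quad\text{or}\quad\|d^i\|<\eta, \tag{5}$$

only truncates the sequence generated by Algorithm 1.

### 3.2 Optimality and convergence

**Theorem 1** (Convergence of PBP) *Suppose that the level sets of $f$ on $X$ are bounded, the models are locally accurate, and $\kappa>0$. Let $z^\star$ be the last center of Algorithm 1 if there is one, and otherwise any accumulation point of the centers.*

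*(a) Every inner loop is finite, $z^\star$ exists, and $f(z^i)$ decreases strictly to $f(z^\star)$.*

*(b) If $\tau^i\le\bar\tau$ for all $i$, then $z^\star$ is stationary, and for every $tol>0$ a $tol$-KKT center is reached in finitely many iterations.*

*(c) Let $\kappa=\sqrt2$, as published. If $\tau^i\le\bar\tau$ for all $i$, then Algorithm 1 stops at the stationary point $z^\star$ after finitely many iterations. Even without this bound, test (5) with $\eta>0$ makes the run finite.*

Parts (a) and (c) give the theorem of Moore et al. (2011). Their proofs hold for any locally Lipschitz $f$ and any finite convex models satisfying Definition 1. Part (b) uses the form (4). It shows that stationarity, and finite termination at any KKT tolerance, do not depend on the growth of $\tau$ built into the published update.

Exact stationarity refers to $z^\star$. It cannot be claimed for a point at which a positive tolerance interrupts the run. For example, $f(w)=w^2$ with the exact model gives $w^{i+1}=\tau^iw^i/(2+\tau^i)$, which never vanishes if $w^0\ne0$.

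For the variant $\kappa=1/\sqrt2$, finite exit through (5) cannot be proved, because it is false.

**Proposition 1** (Failure of the Exit Test) *Let $\kappa=1/\sqrt2$. There is an instance of (1), with bounded level sets on $X$ and models (4) satisfying (D1)–(D4), on which $\tau^i$ is bounded while $r(z^i)>2$ and $\|d^i\|\ge2$ for all $i\ge0$.*

The example zigzags between nearly active constraints, in the spirit of Wolfe (1972). Drusvyatskiy et al. (2021) also note that residuals at the iterates of a nonsmooth method need not vanish. Either of two small changes makes the variant finite. With bounded $\tau^i$, one may stop at a $tol$-KKT center, by part (b). Alternatively, one may keep $\tau$ above a positive floor, by Sect. A.3.

## 4 Conclusions

The convergence of PBP follows from the minimizing property of its subproblem and two textbook facts. The choice of subgradient matters to the proof only through (D2) and (D4). As in the original theorem, (D4) and the upper bound on $\tau^i$ are hypotheses, and neither is automatic near a kink. An implementation that lets $\tau$ shrink should bound it below or allow a tolerance in complementarity.

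## Appendix A: Proof of Theorem 1

Since $d$ solves the subproblem in Step 2, every trial satisfies

$$\delta\ \ge\ \frac\tau2\|d\|^2+f(z^i)-\hat f_i(y)-\frac\tau2\|y-z^i\|^2\qquad\text{for all }y\in X. \tag{A.1}$$

### A.1 Strict decrease

*Proof of (a)* Fix a nonstationary center $z^i$ and some $g\in\partial\hat f_i(z^i)$. Taking $y=z^i$ in (A.1), and using (D1) and convexity, gives

$$\frac\tau2\|d\|^2\le\delta\le\|g\|\,\|d\|. \tag{A.2}$$

Hence $\|d\|\le2\|g\|/\tau$.

By (F1) and (D2), $z^i$ does not minimize $\hat f_i$ over $X$. By convexity there are then a unit vector $u$ and $\sigma>0$ such that $z^i+su\in X$ and $\hat f_i(z^i+su)\le f(z^i)-\sigma s$ for all small $s>0$. For large $\tau$, taking $y=z^i+(\sigma/\tau)u$ in (A.1) gives $\delta\ge\sigma^2/(2\tau)$.

By (D4) and these two bounds, for all large $\tau$,

$$f(z^i+d)-\hat f_i(z^i+d)\le o(1/\tau)<(1-\rho)\delta .$$

This says $f(z^i)-f(z^i+d)>\rho\delta$, so the inner loop ends.

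Since $\delta\ge0$, each accepted step strictly decreases $f$. The centers therefore lie in a compact level set, so $z^\star$ exists. Monotonicity and continuity give $f(z^i)\to f(z^\star)$. □

### A.2 Stationarity

*Proof of (b)* A last center is stationary by Step 1, so assume the run is infinite. Pass to a subsequence on which $z^i\to z^\star$ and $J_i\to J_\star$. Let $\hat f_\star$ be the function (4) built from $z^\star$ and $J_\star$. By acceptance and (A.1), for each $y\in X$,

$$\frac{f(z^i)-f(z^{i+1})}{\rho}\ \ge\ f(z^i)-\hat f_i(y)-\frac{\bar\tau}2\|y-z^i\|^2 .$$

The left side tends to zero by (a), so

$$\hat f_\star(y)+\frac{\bar\tau}2\|y-z^\star\|^2\ \ge\ f(z^\star)=\hat f_\star(z^\star).$$

Thus $z^\star$ minimizes the convex function on the left over $X$. By (F1), condition (2) holds at $z^\star$ with $g^\star=\nabla\hat f_\star(z^\star)$ and some $\lambda\ge0$.

Along the subsequence,

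$$g^i:=\nabla\hat f_i(z^i)=\nabla\mathcal L_{\rm out}(z^i)+2\beta J_i'F(z^i)\ \to\ g^\star .$$

By (D2) and (F2), $g^\star\in\partial f(z^\star)$, so $z^\star$ is stationary. With the same $\lambda$ we have $g^i+B'\lambda\to0$ and $\lambda'(c-Bz^i)\to0$, so some center is a $tol$-KKT point. □

### A.3 Finite termination

*Proof of (c)* Here $\tau^{i+1}\ge\sqrt2\,\tau^i$. An upper bound therefore allows only finitely many iterations, and the run can end only in Step 1.

For the second claim, (A.2) shows that each accepted step with $\|d^i\|\ge\eta$ lowers $f$ by at least $\frac12\rho\eta^2\inf_j\tau^j>0$. Since $f$ is bounded below on $X$, there are finitely many such steps. This argument uses only $\inf_j\tau^j>0$. □

## Appendix B: Proof of Proposition 1

*Proof* Let $z=(w,a,b,s)$ with $w\in\mathbb R$, $a,b\in[0,1]$ and $s\in[-1,1]$. Take $\beta=1$, $\rho=1/20$ and

$$h=1+\max(as,-bs)-\tfrac45ab,\qquad \mathcal L_{\rm in}=hw+\tfrac12(|w|-1)_+^2,\qquad \mathcal L_{\rm out}=w^2+a^2+b^2 .$$

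Then $\mathcal L_{\rm in}$ is convex and differentiable in $w$, and $F=h$ for $|w|<1$. Level sets on $X$ are bounded because $f\ge w^2$. The problem is invariant under $(a,b,s)\mapsto(b,a,-s)$.

Suppose the center is $(0,t,0,1)$ with $0<t\le1/100$, and the first trial has $\tau\le t/2$. Near this center $F$ is smooth, so (D1)–(D4) hold. The linearization of $F$ is

$$\ell=1+a-\tfrac45tb+t(s-1),$$

and $\ell\ge1-3t\ge0.97$ on $X$. The partial derivatives of the subproblem objective in $a$ and $s$ are

$$2a+2\ell+\tau(a-t)>0,\qquad 2t\ell+\tau(s-1)>0 .$$

The solution therefore has $a=0$ and $s=-1$, and clearly $w=0$. At these values $\ell\in[0.97,1]$. The derivative in $b$ is $(2+\tau)b-\frac85t\ell$, which changes sign on $[0,1]$. Its zero $\tilde t$ satisfies $\frac34t\le\tilde t\le\frac45t$.

The trial point is thus $(0,0,\tilde t,-1)$. The objective falls from $1+2t+2t^2$ to $1+2\tilde t+2\tilde t^2$, a decrease of at least $2t/5$. Also

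$$\delta\le1+2t+2t^2-(1-3t)^2<8t,$$

so $\rho\delta<2t/5$ and the trial is accepted. The next parameter satisfies $\tau/\sqrt2\le\tilde t/2$. By symmetry, the argument repeats forever from $t=1/100$ and $\tau=1/200$, with $\tau^i$ decreasing.

Every step changes $s$ by $2$. At $(0,t,0,1)$ neither bound on $a$ is active and $\partial f/\partial a=2+4t$, so $r>2$. The same holds at the mirrored centers. □

The decreases in this example tend to zero. Hence the uniform decrease asserted in (B.6) of Moore et al. (2011) does not follow from an upper bound on $\tau^i$ and failure of the exit test alone.

## Appendix C: The steepest feasible direction

Theorem 2 of Moore et al. (2011) is not used above, but it too has a short proof, by the classical least-norm argument. The direction in their (40) needs a minus sign.

**Proposition 2** (Steepest Feasible Direction) *Let $p=g^\star+B_I'\lambda^\star\ne0$ attain the minimum in (3). Then $d^\star=-p/\|p\|$ minimizes $\max_{g\in\partial f(z)}g'd$ over unit vectors $d$ with $B_Id\le0$.*

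*Proof* The vector $p$ has least norm in the convex set $S=\partial f(z)+\{B_I'\lambda\mid\lambda\ge0\}$, so $p'v\ge\|p\|^2$ for all $v\in S$. Taking $v=p+B_I'\lambda$ for every $\lambda\ge0$ gives $B_Id^\star\le0$. Taking $v=g\in\partial f(z)$ gives $g'd^\star\le-\|p\|$. Conversely, every admissible $d$ has $(g^\star)'d\ge p'd\ge-\|p\|$. □

## References

Clarke, F. H. (1990). *Optimization and nonsmooth analysis*. Philadelphia: SIAM.

Conn, A. R., Gould, N. I. M., & Toint, P. L. (2000). *Trust-region methods*. Philadelphia: SIAM.

Drusvyatskiy, D., Ioffe, A. D., & Lewis, A. S. (2021). Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Mathematical Programming*, *185*, 357–383.

Lewis, A. S., & Wright, S. J. (2016). A proximal method for composite minimization. *Mathematical Programming*, *158*, 501–546.

Moore, G., Bergeron, C., & Bennett, K. P. (2011). Model selection for primal SVM. *Machine Learning*, *85*, 175–208.

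Noll, D., Prot, O., & Rondepierre, A. (2008). A proximity control algorithm to minimize nonsmooth and nonconvex functions. *Pacific Journal of Optimization*, *4*, 571–604.

Ochs, P., Fadili, J., & Brox, T. (2019). Non-smooth non-convex Bregman minimization: unification and new algorithms. *Journal of Optimization Theory and Applications*, *181*, 244–278.

Razaviyayn, M., Hong, M., & Luo, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, *23*, 1126–1153.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton: Princeton University Press.

Wolfe, P. (1972). On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, *16*, 407–411.
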